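# Swap Regret and Fast Rates in Linear Prediction: Curved Constraint Sets and General Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ rounds of linear prediction over a convex set in $\mathbb R^d$, the best known bound on the full swap regret is $\tilde O(n^{(d+1)/(d+3)})$. We ask how the rate depends on the shape of the set. On every strongly convex set we obtain $\tilde O(\sqrt n+n^{(d-1)/(d+1)})$ for arbitrary bounded losses. The minimax rate on such sets is therefore $\tilde\Theta(\sqrt n)$ up to dimension three. On smooth curved sets the exponent is optimal in every dimension once the learner must also keep up with a single expert. The bound comes from covers of the set by enclosing balls. When the learner competes with polynomially many experts, we prove that these covers determine the minimax swap regret of every convex body, up to logarithmic factors.

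## 1 Introduction

A learner has small swap regret if it cannot gain much by replacing each of its actions with another one chosen in hindsight. This guarantee leads repeated play to correlated equilibria (Foster and Vohra, 1997). With $k$ actions, swap regret $\tilde O(\sqrt{kn})$ is attainable (Blum and Mansour, 2007). The polynomial dependence on $k$ can be removed, but the number of rounds then becomes exponential in the inverse accuracy (Dagan et al., 2024; Peng and Rubinstein, 2024).

Many large action sets have small dimension. For linear losses on a convex subset of $\mathbb R^d$, Fishelson et al. (2025) obtain $\tilde O(n^{(d+1)/(d+3)})$ by approximating the set with a polytope. To our knowledge this is the best available bound in fixed dimension, even for the Euclidean ball. For the three-dimensional ball it leaves the rate anywhere between $n^{1/2}$ and $n^{2/3}$.

We approach this gap through an idea of Huang, Lattimore, György and Szepesvári (2017): a curved boundary can do the work of a curved loss. They show that follow the leader has logarithmic external regret on a strongly convex set, provided that the average loss vector stays away from zero. For external regret that proviso is necessary. For swap regret, curvature helps without it. Long average loss vectors require many distinct actions, but curvature makes each of these actions cheap. Short vectors make actions expensive, but require few of them.

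The table lists our results, with logarithmic factors omitted. The upper bounds hold for ordinary full swap regret, and also when an action may be swapped for the advice of an expert. The quantity $\Gamma_n(\mathcal W)$ is a geometric functional defined in Section 2.1.

| Constraint set | Upper bound | Matching lower bound holds with |
|---|---|---|
| strongly convex, $d\le3$ | $\sqrt n$ | no experts |
| strongly convex, $d\ge4$ | $n^{(d-1)/(d+1)}$ | one expert, on $C^2$ sets |
| arbitrary, $d=2$ | $\sqrt n$ | no experts |
| arbitrary, $d\ge3$ | $n^{d/(d+2)}$ | $3n$ experts, on a cylinder |
| any given $\mathcal W$ | $\Gamma_n(\mathcal W)$ | $3n$ experts |

Without experts, the second and fourth rows improve the known exponent, but we do not prove that they are optimal.

Curvature of the *losses* is already known to reduce swap regret: Fishelson et al. (2025) prove $\tilde O(n^{d/(d+2)})$ for smooth, strongly convex losses. The rate $\tilde O(\sqrt n)$ is known for one-dimensional outcomes (Hu and Wu, 2024), for convex losses on an interval (Hu, Schneider and Wu, 2026), and for linear swap functions (Anagnostides et al., 2026). Roth and Shi (2024) and Rivkin et al. (2026) study multidimensional forecasts for agents with finitely many actions. Swapping to an expert is the contextual swap regret of Garg et al. (2024), a relative of the wide-range regret of Lehrer (2003).

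Several of our tools are borrowed. Combining exponential weights with a minimax step follows Lee et al. (2022). Tsuchiya and Ito (2024) use an enclosing ball at the optimum to obtain fast stochastic rates. Our lower bounds first force accuracy and then collect noise, as Collina et al. (2026) do for multicalibration. The volume-product argument in the appendix adapts an idea of Arya, da Fonseca and Mount (2012).

## 2 Preliminaries, swap regret and expert advice

Let $d,n\ge2$, and let $B$ be the Euclidean unit ball of $\mathbb R^d$. The constraint set $\mathcal W$ is compact and convex. After translating and scaling, we assume that it has diameter $1$ and contains the origin. The positive constants $c,C$ depend only on $d$ unless stated otherwise, and may change between lines. We work with gain vectors, the negatives of loss vectors.

In round $t$, each of $N\ge0$ experts announces a point of $\mathcal W$. The learner chooses a finitely supported distribution $\mu_t$ on $\mathcal W$. The environment sees $\mu_t$ and reveals $\theta_t\in B$. A *comparator* $b=(b_t)$ is either a constant sequence in $\mathcal W$ or the sequence announced by one expert. The swap regret is
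$$
S_n=\sum_w\ \sup_b\ \sum_{t=1}^n\mu_t(w)\langle b_t-w,\theta_t\rangle .
$$
Allowing only constant comparators gives the full swap regret $S_n^0$ of Fishelson et al. (2025). Clearly $0\le S_n^0\le S_n\le n$.

Let $V_n(\mathcal W,N)$ be the minimax value of $\mathbb E S_n$ when the environment also controls the experts. It is nondecreasing in $N$. Write $\Lambda=\log(n(N+1))$.

Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs. Take $x,y\in\mathcal W$ at distance $1$ and $\theta_t=\xi_t(x-y)$. This gives the standard bound
$$
V_n(\mathcal W,0)\ge\tfrac12\,\mathbb E\Big|\sum_{t\le n}\xi_t\Big|\ge\sqrt{n/8}. \tag{1}
$$

We will also use the following inequality of Burkholder (1973). If $M=\sum_{t\le n}X_t$ is a sum of martingale differences and $Q=(\sum_tX_t^2)^{1/2}$, then
$$
s\,\mathbb P(Q>s)\le3\,\mathbb E|M|\qquad\text{for all }s>0. \tag{2}
$$

### 2.1 Support functions and enclosing balls

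Let $\Phi(\theta)=\max_{w\in\mathcal W}\langle w,\theta\rangle$, and let $w_\theta$ be a maximizer. Define gaps and caps by
$$
\Delta(w,\theta)=\Phi(\theta)-\langle w,\theta\rangle,\qquad 
\operatorname{Cap}(\theta,g)=\{w\in\mathcal W:\Delta(w,\theta)\le g\}.
$$

A pair $(w,\kappa)\in\mathcal W\times[1,\infty)$ *$\varepsilon$-serves* $\theta$ if
$$
\langle v-w,\theta\rangle+\frac{\|v-w\|^2}{\kappa}\le\varepsilon\qquad\text{for all }v\in\mathcal W. \tag{3}
$$
For $\|\theta\|=1$ and $\varepsilon=0$, this says that $\mathcal W$ lies in a ball of radius $\kappa/2$ that touches it at $w$ with outer normal $\theta$. Thus $\kappa$ acts as a radius of curvature at resolution $\varepsilon$.

An *$\varepsilon$-cover* is a finite family $(w_i,\kappa_i)_{i\in I}$ such that every $\theta\in B$ is $\varepsilon$-served by some member. Its *cost* is $\sum_i\kappa_i$. Let $K(\varepsilon)$ be the infimum of the cost over $\varepsilon$-covers, and set
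$$
\Gamma_n(\mathcal W)=\inf_{\varepsilon>0}\{\varepsilon n+K(\varepsilon)\}.
$$
Serving $\theta=0$ requires $\kappa\ge1/(4\varepsilon)$, while $K(2)=1$. Hence $\sqrt n\le\Gamma_n(\mathcal W)\le2n+1$.

Serving pairs can be read off from the diameters of caps. For $\delta\in\{1/2,1/4,\dots\}$, let
$$
\kappa_\delta(\theta)=\max\Big\{1,\ \max_{g\in\{\delta,2\delta,4\delta,\dots,1\}}\frac{(\operatorname{diam}\operatorname{Cap}(\theta,g))^2}{g}\Big\}\in[1,1/\delta].
$$
For $\theta\in B$ the term $g=1$ equals $1$, so the outer maximum is then redundant.

**Proposition 2.1.** *Suppose that $\eta\ge\delta$, $\Delta(w,\theta)\le\eta$ and $\kappa\ge2\kappa_\delta(\theta)$. Then $(w,\kappa)$ $(2\eta+\delta)$-serves every vector within distance $\delta$ of $\theta$.*

*Proof.* Fix $v\in\mathcal W$. Let $g$ be the smallest of $\delta,2\delta,4\delta,\dots$ that is at least $\max\{\eta,\Delta(v,\theta)\}$. Both $v$ and $w$ lie in $\operatorname{Cap}(\theta,g)$, so $\|v-w\|^2\le\kappa_\delta(\theta)g$. (For $g>1$ this is trivial.) Therefore
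$$
\|v-w\|^2/\kappa\le g/2\le\eta+\Delta(v,\theta).
$$
Also $\langle v-w,\theta\rangle\le\eta-\Delta(v,\theta)$. Add the two inequalities. Moving $\theta$ by $\delta$ changes the left side of (3) by at most $\delta$. ∎

## 3 Non-stochastic analysis of swap regret

We first turn a cover into an algorithm. Fix an $\varepsilon$-cover $(w_i,\kappa_i)_{i\in I}$. Let $\mathcal C$ consist of the experts and the constant sequences in a $(1/n)$-net of $\mathcal W$, with $|\mathcal C|\le N+(3n)^d$. For $i\in I$ and $b\in\mathcal C$, put $\gamma_i=e^{-\varepsilon/\kappa_i}/\kappa_i$ and
$$
Z_t(i,b)=\exp\Big(\frac1{\kappa_i}\sum_{s\le t}\mu_s(i)\big(\langle b_s-w_i,\theta_s\rangle-\varepsilon\big)\Big),
$$
$$
\psi_{t,i,b}(\theta)=\langle b_t-w_i,\theta\rangle+\frac{\|b_t-w_i\|^2}{\kappa_i}-\varepsilon .
$$

**Algorithm 1.** In round $t$, choose a distribution $\mu_t$ on $I$ such that
$$
\max_{\theta\in B}\ \sum_{i,b}\mu_t(i)\,\gamma_i\,Z_{t-1}(i,b)\,\psi_{t,i,b}(\theta)\le0, \tag{4}
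$$
and put weight $\mu_t(i)$ on $w_i$.

Condition (4) is a single second-order cone constraint on $\mu_t$.

**Proposition 3.1.** *Condition (4) is always feasible. If the cover has cost $K$, then Algorithm 1 satisfies*
$$
S_n\le\varepsilon n+1+K\log(K|\mathcal C|).
$$
*Consequently, $V_n(\mathcal W,N)\le\inf_{\varepsilon>0}\{\varepsilon n+C\Lambda K(\varepsilon)\}$.*

*Proof.* The sum in (4) is affine in $\mu_t$ and in $\theta$ separately. For a given $\theta$, it is nonpositive when $\mu_t$ is concentrated on a pair that serves $\theta$. The minimax theorem gives feasibility.

Fix $t,i,b$, and write $x=\langle b_t-w_i,\theta_t\rangle$ and $\psi=\psi_{t,i,b}(\theta_t)$. Then $|x|\le\|b_t-w_i\|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$
e^{(x-\varepsilon)/\kappa_i}\le e^{-\varepsilon/\kappa_i}\Big(1+\frac{\varepsilon+\psi}{\kappa_i}\Big)\le1+\gamma_i\psi .
$$
By convexity of the exponential,
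$$
\frac{Z_t(i,b)}{Z_{t-1}(i,b)}\le1+\mu_t(i)\big(e^{(x-\varepsilon)/\kappa_i}-1\big)\le1+\mu_t(i)\gamma_i\psi. \tag{5}
$$
Together with (4), this shows that $\sum_{i,b}Z_t(i,b)$ never increases. Its initial value is $|I||\mathcal C|\le K|\mathcal C|$. Hence, for all $i$ and $b$,
$$
\sum_t\mu_t(i)\langle b_t-w_i,\theta_t\rangle\le\varepsilon\sum_t\mu_t(i)+\kappa_i\log(K|\mathcal C|).
$$
Maximize over $b$ and sum over $i$. Passing from the net to all constant comparators costs at most $1$. Merging indices that share an action cannot increase the regret.

For the last claim, apply this bound when $K\le n$, and use $S_n\le n$ otherwise. ∎

The same proof covers sampled actions. Suppose that $I_t\sim\mu_t$ is drawn after $\theta_t$ is fixed, and replace $\mu_s(i)$ by $\mathbb I(I_s=i)$ in $Z_t$ and $S_n$. Then (5) holds in conditional expectation. By Markov's inequality, the regret bound holds with probability at least $1-\zeta$ after adding $K\log(1/\zeta)$.

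### 3.1 Strongly convex constraint sets

The set $\mathcal W$ is *$\lambda$-strongly convex* if, for all $x,y\in\mathcal W$ and $\gamma\in[0,1]$, it contains the ball with center $\gamma x+(1-\gamma)y$ and radius $\gamma(1-\gamma)\lambda\|x-y\|^2/2$. For $C^2$ bodies, this holds exactly when all principal curvatures are at least $\lambda$ (Huang et al., 2017).

Let $u$ be a unit vector and take $x=v$, $y=w_u$. The farthest point of this ball in direction $u$ has inner product at most $\Phi(u)$ with $u$. Dividing the resulting inequality by $\gamma$ and letting $\gamma\to0$ gives
$$
\langle w_u-v,u\rangle\ge\frac\lambda2\|v-w_u\|^2\qquad\text{for all }v\in\mathcal W. \tag{6}
$$
Equivalently, $\mathcal W$ lies in the ball with center $w_u-u/\lambda$ and radius $1/\lambda$. This is the enclosing-ball form of curvature in Huang et al. (2017). Applying (6) along a diameter shows that $\lambda\le2$.

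**Theorem 3.2.** *Let $\mathcal W$ be $\lambda$-strongly convex. For every $N\ge0$, Algorithm 1 with a suitable cover satisfies, on every gain sequence,*
$$
S_n\le C_{d,\lambda}\begin{cases}\sqrt{n\Lambda},&d=2,\\ \sqrt{n\Lambda\log n},&d=3,\\ n^{\frac{d-1}{d+1}}\Lambda^{\frac2{d+1}},&d\ge4.\end{cases}
$$
*In particular, by (1), the minimax full swap regret is $\tilde\Theta(\sqrt n)$ for $d\le3$.*

*Proof.* Let $\varepsilon\le1$. One pair $(w,2/\varepsilon)$, with $w$ any boundary point, serves all $\theta$ with $\|\theta\|\le\varepsilon/2$.

For each $L\in\{\varepsilon/2,\varepsilon,2\varepsilon,\dots\}$ with $L<1$, set $\rho^2=\lambda\varepsilon/(2L)\le2$. Take a $\rho$-net of the unit sphere with at most $C\rho^{-(d-1)}$ points. For every net point $u$, include the pair $(w_u,4/(\lambda L))$.

Suppose that $L<\|\theta\|\le2L$ and that $u$ is within $\rho$ of $\theta/\|\theta\|$. For $v\in\mathcal W$ and $s=\|v-w_u\|$, (6) gives
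$$
\langle v-w_u,\theta\rangle\le\|\theta\|\Big(\rho s-\frac{\lambda s^2}2\Big)\le\|\theta\|\Big(\frac{\rho^2}\lambda-\frac{\lambda s^2}4\Big)\le\varepsilon-\frac{\lambda L}4s^2 .
$$
So the pairs form an $\varepsilon$-cover. Its cost is at most
$$
\frac2\varepsilon+C\lambda^{-\frac{d+1}2}\varepsilon^{-\frac{d-1}2}\sum_LL^{\frac{d-3}2}\le C_{d,\lambda}\begin{cases}\varepsilon^{-1},&d=2,\\ \varepsilon^{-1}\log(2/\varepsilon),&d=3,\\ \varepsilon^{-(d-1)/2},&d\ge4.\end{cases}
$$
Apply Proposition 3.1 with $\varepsilon$ equal to $\sqrt{\Lambda/n}$, $\sqrt{\Lambda\log n/n}$ and $(\Lambda/n)^{2/(d+1)}$, respectively. If this value exceeds $1$, or the cost exceeds $n$, the claim follows from $S_n\le n$. ∎

The sum over $L$ explains the role of dimension three. In that dimension, all lengths of the gain vector contribute equally to the cost.

When there are no experts, the algorithm does not need to know the set.

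**Corollary 3.3.** *There is one randomized forecaster of unit vectors $u$ with the following property. For every $\lambda>0$ and every $\lambda$-strongly convex set, the agent that responds to $u$ with $w_u$ has full swap regret $\lambda^{-1}\tilde O(\sqrt n+n^{(d-1)/(d+1)})$.*

*Proof.* Run the algorithm of Theorem 3.2 on $B/2$, and announce $u$ when it plays $u/2$. Let $G_u=\sum_t\mu_t(u/2)\theta_t$. The algorithm's full swap regret is $\frac12\sum_u(\|G_u\|-\langle u,G_u\rangle)$. The agent's is at most $\sum_u\Delta(w_u,G_u)$. The enclosing ball in (6) gives $\Delta(w_u,G_u)\le\lambda^{-1}(\|G_u\|-\langle u,G_u\rangle)$. ∎

We next show that the exponent of Theorem 3.2 cannot be improved if the learner must also track one action sequence known in advance. We assume that $\mathcal W=\mathcal W'+rB$ for some compact convex $\mathcal W'$ and some $r>0$. By Blaschke's rolling theorem, every $C^2$ body with positive curvatures has this form (Schneider, 2014, Section 3.2).

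**Theorem 3.4.** *Let $\mathcal W=\mathcal W'+rB$. There are a fixed sequence $a_1,\dots,a_n\in\mathcal W$ and a random gain sequence such that every learner satisfies*
$$
\max\Big\{\mathbb E S_n^0,\ \mathbb E\sum_{t,w}\mu_t(w)\langle a_t-w,\theta_t\rangle\Big\}\ge c\,r\,n^{\frac{d-1}{d+1}}.
$$
*In particular, $V_n(\mathcal W,1)\ge c\,r\,n^{(d-1)/(d+1)}$.*

*Proof.* Let $J=\lceil n^{(d-1)/(d+1)}\rceil$ and $m=\lfloor n/J\rfloor$. Choose a set $U$ of $J$ unit vectors with pairwise distances at least $\rho=cJ^{-1/(d-1)}$. For each $u\in U$, fix a unit vector $e_u\perp u$. Let $u_1,\dots,u_{Jm}$ list each element of $U$ exactly $m$ times, and set
$$
\theta_t=\tfrac12(u_t+\xi_te_{u_t}),\qquad a_t=w_{u_t}.
$$
The remaining rounds have zero gain and are omitted from all sums.

Write each $w\in\mathcal W$ as $w'+rz(w)$, with $w'\in\mathcal W'$ and $z(w)\in B$. Then $\Delta(w,G)\ge r(\|G\|-\langle z(w),G\rangle)$ for every $G$. Both quantities in the theorem are therefore at least $r$ times their values for the learner that plays $z(w)$ on $B$. So it suffices to treat the constraint set $B$, for which
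$$
\Delta(z,u)=1-\langle z,u\rangle\ge\tfrac12\|z-u\|^2 .
$$

Let $D=\mathbb E\sum_{t,z}\mu_t(z)\Delta(z,u_t)$. The expected regret to $(a_t)$ is $D/2$. Since $Jm\rho^2\ge cJ$, we are done if $D>Jm\rho^2/32$. Assume the opposite.

Partition $B$ into cells $A_u$ according to the nearest point of $U$. For $\alpha\in(0,1)$, let $u^\pm=\sqrt{1-\alpha^2}\,u\pm\alpha e_u$. We swap all of $A_u$ to the better of $u^+$ and $u^-$. If $z\in A_u$, then $\|u-u_t\|\le2\|z-u_t\|$. Hence
$$
\Delta(u^\pm,u_t)\le\|u^\pm-u\|^2+\|u-u_t\|^2\le2\alpha^2+8\Delta(z,u_t),
$$
and so $\langle u^\pm-z,u_t\rangle\ge-2\alpha^2-7\Delta(z,u_t)$.

The noise contributes a mean-zero term to the gain of each of the two swaps. These terms differ by $\alpha M_u$, where
$$
M_u=\sum_t\mu_t(A_u)\langle e_u,e_{u_t}\rangle\xi_t .
$$
Using $\max\{x,y\}=(x+y+|x-y|)/2$, we obtain
$$
\mathbb E S_n^0\ge\frac\alpha2\sum_u\mathbb E|M_u|-\alpha^2Jm-\frac72D. \tag{7}
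$$

Let $x_u$ be the total weight placed outside $A_u$ in the $m$ rounds with $u_t=u$. Each unit of this weight has gap at least $\rho^2/8$, so $\sum_u\mathbb Ex_u\le Jm/4$. By Markov's inequality, $\sum_u\mathbb P(x_u<m/2)\ge J/2$.

When $x_u<m/2$, Cauchy–Schwarz shows that the squared increments of $M_u$ sum to more than $m/4$. Thus (2) gives $\sum_u\mathbb E|M_u|\ge J\sqrt m/12$. Taking $\alpha=1/(48\sqrt m)$ in (7) yields $\mathbb ES_n^0+\frac72D\ge J/2304$. ∎

### 3.2 Other constraint sets

A general convex body can have flat parts. However, its radius of curvature can be large only on a small set of directions, and this still gives an improved rate.

**Theorem 3.5.** *Let $q\in[2,\infty]$. Suppose that $\operatorname{diam}\operatorname{Cap}(u,g)\le Hg^{1/q}$ for all unit vectors $u$ and all $g>0$. Put $\nu=\max\{1,d/2-1/q\}$. Then, for $\varepsilon\le1$,*
$$
K(\varepsilon)\le C_{d,H}\,\varepsilon^{-\nu}\log^{5/2}(2/\varepsilon).
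$$
*Consequently, $V_n(\mathcal W,N)=\tilde O(n^{\nu/(\nu+1)})$.*

The proof is in the appendix. Every body satisfies the hypothesis with $q=\infty$ and $H=1$. So every body admits swap regret $\tilde O(n^{d/(d+2)})$, which in the plane is optimal by (1).

**Example 3.6.** Two familiar shapes illustrate the range of $K$.

- For a polytope with $k$ vertices, pair each vertex with $\kappa=1/\varepsilon$. Then $K(\varepsilon)\le k/\varepsilon$ for $\varepsilon\le1$, which recovers the rate $\tilde O(\sqrt{kn})$.
- Consider the cylinder $\{(x,s)\in\mathbb R^{d-1}\times\mathbb R:\|x\|\le b,\ |s|\le b\}$, with $b=8^{-1/2}$. Suppose that $((x,s),\kappa)$ serves $(u,0)$, where $\|u\|=1$. Testing (3) at $(x,\pm b)$ gives $\kappa\ge b^2/\varepsilon$. Testing it at $(bu,s)$ gives $\|x-bu\|^2\le2b\varepsilon$. At least $c\varepsilon^{-(d-2)/2}$ such pairs are therefore needed. Hence $K(\varepsilon)\ge c\varepsilon^{-d/2}$ and $\Gamma_n\ge cn^{d/(d+2)}$.

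## 4 The minimax rate for every constraint set

With enough experts, Algorithm 1 is nearly optimal on each individual body.

**Theorem 4.1.** *For every $\mathcal W$, every $n\ge400$ and every $N\ge3n$,*
$$
\frac{c\,\Gamma_n(\mathcal W)}{\log^{9/2}n}\le V_n(\mathcal W,N)\le C\Lambda\,\Gamma_n(\mathcal W).
$$

Combined with Theorem 3.5 and Example 3.6, this shows that the worst rate over all bodies in this model is $\tilde\Theta(n^{d/(d+2)})$. For $d\ge3$, curvature is thus worth exactly one dimension.

The lower bound starts from a family of wide caps, few of which can be reached by any single action.

**Lemma 4.2.** *Let $1/n\le\delta\le g\le h\le1$ and $p\in(0,1]$. Let $U\subset B$ be finite and nonempty, and suppose that*

1. *$\operatorname{diam}\operatorname{Cap}(y,g)\ge h$ for every $y\in U$;*
2. *each $w\in\mathcal W$ satisfies $\Delta(w,y)\le2\delta$ for at most $p|U|$ points $y\in U$.*

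*Then $V_n(\mathcal W,3n)\ge c(\log n)^{-3/2}\min\{\delta n,\ h^2/(pg)\}$.*

*Proof.* Partition $\mathcal W$ into $G\le(5n)^d$ cells of diameter at most $\delta$. Call a cell *good* for $y$ if it meets $\operatorname{Cap}(y,\delta)$. Every point of such a cell has gap at most $2\delta$, so each cell is good for at most $p|U|$ points.

Let $\ell=\min\{n,\lceil h^2/(pg^2)\rceil\}$, so that $p\ell\le2h^2/g^2$. Draw $y_1,\dots,y_\ell$ independently and uniformly from $U$. A given cell is good for more than $m$ of them with probability at most $e^{p\ell}2^{-m}$. By a union bound, we can fix a sequence for which every cell is good for at most
$$
m=\min\{\ell,\ C(h/g)^2\log n\}
$$
indices. Repeat this sequence in $\lfloor n/\ell\rfloor$ blocks. The blocks occupy at least $n/2$ rounds, and the remaining rounds have zero gain.

Choose $a_t^\pm\in\operatorname{Cap}(y_t,g)$ with $h_t=\|a_t^+-a_t^-\|\ge h$. For a parameter $\beta\le1/2$, set
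$$
\theta_t=\beta y_t+\xi_t\frac{a_t^+-a_t^-}{2h_t}\in B.
$$
One expert always announces $w_{y_t}$. For each block and each sign, another expert announces $a_t^\pm$ in that block and $w_{y_t}$ elsewhere. There are at most $3n$ experts.

Suppose first that in every block the expected weight on cells that are good for the current $y_t$ is less than $\ell/2$. Comparison with the first expert gives $\mathbb ES_n\ge\beta\delta n/4$.

Otherwise, fix a block $\mathcal T$ in which this expected weight is at least $\ell/2$. Swap each cell $A$ to the better of the two experts of $\mathcal T$. The term $\beta y_t$ contributes at least $-\beta g$ per unit of weight inside $\mathcal T$, and at least zero outside. The two noise contributions have mean zero and differ by $M_A/2$, where $M_A=\sum_{t\in\mathcal T}\mu_t(A)h_t\xi_t$. Hence
$$
\mathbb ES_n\ge\frac14\sum_A\mathbb E|M_A|-\beta g\ell. \tag{8}
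$$

Let $Q_A=(\sum_{t\in\mathcal T}\mu_t(A)^2h_t^2)^{1/2}\le\sqrt n$. Cauchy–Schwarz over the at most $m$ rounds in which $A$ is good gives
$$
\sum_A\mathbb EQ_A\ge\frac{h\ell}{2\sqrt m}\ge\frac h2 .
$$
Integrating the tail bound (2) from $h/(4G)$ to $\sqrt n$ gives
$$
\mathbb EQ_A\le\frac h{4G}+C(\log n)\,\mathbb E|M_A| .
$$
Summing over the cells, we obtain
$$
\sum_A\mathbb E|M_A|\ge\frac{c\,h\ell}{\sqrt m\log n}\ge\frac{c\,g\ell}{\log^{3/2}n}.
$$
Let $\beta$ be a sufficiently small multiple of $(\log n)^{-3/2}$. Then (8) gives $\mathbb ES_n\ge\beta g\ell$. Finally, $g\ell\ge\min\{\delta n,h^2/(pg)\}$. ∎

*Proof of Theorem 4.1.* The upper bound follows from Proposition 3.1.

For the lower bound, write $\Gamma=\Gamma_n(\mathcal W)$ and $\varepsilon=\Gamma/(2n)$. By the definition of $\Gamma$, we have $K(\varepsilon)\ge\Gamma/2$. Let $\delta$ be the power of $1/2$ in $(\varepsilon/10,\varepsilon/5]$. Since $\Gamma\ge\sqrt n$ and $n\ge400$, we have $\delta\ge1/n$.

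Take a $\delta$-net $Y\subset B$ with $|Y|\le(3n)^d$. Classify each $y\in Y$ by a level $g$ that attains $\kappa_\delta(y)$, and by the power of two $k$ with $k\le\kappa_\delta(y)<2k$. There are at most $C\log^2n$ classes.

Cover each class greedily. In each step, choose an action whose gap is at most $2\delta$ for as many remaining points as possible, and remove those points. Pair each chosen action with $\kappa=4k$. By Proposition 2.1, these pairs together form a $5\delta$-cover, so their cost is at least $K(\varepsilon)$. Hence some class $(g,k)$ takes a number of steps $\tau$ with
$$
k\tau\ge c\,\Gamma/\log^2n .
$$

For this class, let $p$ be the smallest fraction of the remaining points removed in any step. Let $U$ be the set that remained just before that step. At least one point survives the first $\tau-1$ steps, so $1\le|Y|e^{-p(\tau-1)}$. Therefore $p\tau\le C\log n$ and $k/p\ge c\,\Gamma/\log^3n$.

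By the greedy choice, $U$ satisfies the second hypothesis of Lemma 4.2. It satisfies the first with $h=\sqrt{kg}\in[g,1]$. Since $h^2/(pg)=k/p$ and $\delta n\ge\Gamma/20$, the lemma completes the proof. ∎

## 5 Conclusion

Curvature of the constraint set reduces swap regret without any lower bound on the length of the average loss vector. It gives the optimal rate $\tilde\Theta(\sqrt n)$ up to dimension three. On smooth curved sets it gives the optimal exponent in every dimension as soon as one expert is present. With polynomially many experts, the cost of covers by enclosing balls determines the rate of every convex body.

Our lower bounds above $\sqrt n$ use experts to stop the learner from pooling different gain vectors on one action. Without experts, we leave open the exact exponent for curved sets when $d\ge4$, and for general bodies when $d\ge3$.

## A Appendix: Technical results

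### A.1 Large radii of curvature are rare

Let $m=d-1$, let $P$ be the projection onto the first $m$ coordinates, and let $B_m$ be the unit ball of $\mathbb R^m$. Volume in $\mathbb R^m$ is denoted by $\operatorname{vol}$. Fix $\delta\in\{1/2,1/4,\dots\}$ and put $l=\log(2/\delta)$. For $y\in\mathbb R^m$, write $\theta(y)=(y,1)$ and $\kappa(y)=\kappa_\delta(\theta(y))$.

**Lemma A.1.** *For every $k>0$, the set $\{y\in[-2,2]^m:\kappa(y)\ge k\}$ has volume at most $Cl/k$.*

*Proof.* The claim is trivial for $k<4$. Let $k\ge4$ and $\kappa(y)\ge k$. For some dyadic $g\in[\delta,1]$, there are $v,w\in\operatorname{Cap}(\theta(y),g)$ with $\|v-w\|\ge\sqrt{kg}\ge2g$.

Since $|\langle v-w,\theta(y)\rangle|\le g$, we have $\|v-w\|\le g+C\|P(v-w)\|$. After possibly exchanging $v$ and $w$, some coordinate $j\le m$ therefore satisfies $v_j-w_j\ge s:=c\sqrt{kg}$.

The function $\varphi(y)=\Phi(\theta(y))$ is convex and $1$-Lipschitz. With $r=3g/s$,
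$$
\varphi(y+re_j)+\varphi(y-re_j)-2\varphi(y)\ge r(v_j-w_j)-2g\ge g .
$$
This second difference is nonnegative everywhere. Its integral along a line parallel to $e_j$ equals $r^2$ times the total increase of the slope, and so is at most $2r^2$. By Markov's inequality, the displayed bound holds on a subset of the cube of volume at most $Cr^2/g\le C/k$. Sum over $j$ and $g$. ∎

### A.2 Two ways of finding a good action

For $x\in\mathbb R^m$, let $w(x)$ maximize the last coordinate among the points $w\in\mathcal W$ with $\|Pw-x\|\le\delta$. If there is no such point, choose $w(x)\in\mathcal W$ arbitrarily.

**Lemma A.2.** *For each $y\in[-1,1]^m$ there are convex bodies $A_y\subset2B_m$ and $E_y\subset[-2,2]^m$ such that*

1. *$\operatorname{vol}(A_y)\operatorname{vol}(E_y)\ge c\delta^m$;*
2. *$\Delta(w(x),\theta(y))\le(1+2\sqrt m)\delta$ for all $x\in A_y$;*
3. *$\Delta(w_{\theta(y')},\theta(y))\le\delta$ and $\kappa(y')\ge\kappa(y)/2$ for all $y'\in E_y$.*

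*Proof.* Write $\theta=\theta(y)$ and set
$$
A_y=P\operatorname{Cap}(\theta,\delta)+\delta B_m,\qquad D=A_y-A_y,\qquad E_y=y+\tfrac\delta4D^\circ,
$$
where $D^\circ$ is the polar of $D$. The two inclusions follow from $\mathcal W\subset B$ and $D\supset2\delta B_m$.

By John's theorem, $a+\mathcal E\subset A_y\subset a+m\mathcal E$ for some point $a$ and centered ellipsoid $\mathcal E$. Hence $D^\circ\supset\mathcal E^\circ/(2m)$. Since $\operatorname{vol}(\mathcal E)\operatorname{vol}(\mathcal E^\circ)=\operatorname{vol}(B_m)^2$, part 1 follows.

If $x\in A_y$, some $v\in\operatorname{Cap}(\theta,\delta)$ has $\|Pv-x\|\le\delta$. Then $w(x)_d\ge v_d$ and $\|Pw(x)-Pv\|\le2\delta$. Since $\|y\|\le\sqrt m$, part 2 follows.

For part 3, let $\theta'=\theta(y')$ and $v\in\mathcal W$, and put $g_v=\max\{\delta,\Delta(v,\theta)\}$. The point $w_\theta+(\delta/g_v)(v-w_\theta)$ lies in $\operatorname{Cap}(\theta,\delta)$. Thus $(\delta/g_v)P(v-w_\theta)\in D$, which gives
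$$
|\langle v-w_\theta,\theta'-\theta\rangle|\le g_v/4 .
$$
Consequently,
$$
\langle v-w_\theta,\theta'\rangle\le-\Delta(v,\theta)+g_v/4\le\delta/4 .
$$
The middle expression is negative when $\Delta(v,\theta)>\delta$, so no such $v$ is a maximizer for $\theta'$. This proves the first claim of part 3.

If $g\ge\delta$ and $v\in\operatorname{Cap}(\theta,g)$, the last two displays give $\Delta(v,\theta')\le\delta/4+g+g/4\le2g$. Thus $\operatorname{Cap}(\theta,g)\subset\operatorname{Cap}(\theta',2g)$. If $\kappa(y)>1$, it is attained at some $g\le1/2$, and the inclusion gives $\kappa(y')\ge\kappa(y)/2$. If $\kappa(y)=1$, this inequality is trivial. ∎

### A.3 Proof of Theorem 3.5

Here constants may also depend on $H$. We first serve the face $\{\theta(y):y\in[-1,1]^m\}$ of the cube. Since $\|\theta(y)\|\ge1$, the hypothesis gives $\kappa(y)\le C\delta^{2/q-1}$.

Take a $\delta$-net of $[-1,1]^m$ with at most $(C/\delta)^m$ points. For each power of two $k\le1/\delta$, let $Y_k$ consist of the net points with $k\le\kappa(y)<2k$. For nonempty $Y_k$, let $F_k=\bigcup_{y\in Y_k}E_y$. Lemma A.1 and part 3 of Lemma A.2 give $\operatorname{vol}(F_k)\le Cl/k$.

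Draw $x$ uniformly from $2B_m$ and $y'$ uniformly from $F_k$. For a fixed $y\in Y_k$, the probability that $x\in A_y$ or $y'\in E_y$ is at least
$$
\Big(\frac{\operatorname{vol}(A_y)}{\operatorname{vol}(2B_m)}\cdot\frac{\operatorname{vol}(E_y)}{\operatorname{vol}(F_k)}\Big)^{1/2}\ge c\Big(\frac{k\delta^m}{l}\Big)^{1/2}.
$$
By a union bound, some list of at most $Cl^{3/2}\delta^{-m/2}k^{-1/2}$ draws succeeds for every $y\in Y_k$. Rounding this number up is harmless because $k\delta^m\le1$. For each draw, include the pairs $(w(x),4k)$ and $(w_{\theta(y')},4k)$.

By Lemma A.2 and Proposition 2.1, these pairs, taken over all $k$, $C\delta$-serve the whole face. With $\sigma=d/2-1/q$, their cost is at most
$$
Cl^{3/2}\delta^{-m/2}\sum_{k:\,Y_k\ne\emptyset}\sqrt k\le Cl^{3/2}\delta^{-\sigma}.
$$
Permuting and reflecting coordinates gives the same bound for each face of $[-1,1]^d$. Hence, for every $\eta>0$, the boundary of this cube can be $\eta$-served at cost at most
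$$
C(1+\eta^{-\sigma})\log^{3/2}(2+1/\eta).
$$

It remains to treat all lengths. One pair of cost $2/\varepsilon$ serves the vectors with $\|\theta\|\le\varepsilon/2$. Every other $\theta\in B$ equals $t\theta'$, where $\theta'$ is on the boundary of the cube and $\varepsilon/(2\sqrt d)<t\le1$. Let $a\le1$ be the power of two with $a/2<t\le a$. If $(w,\kappa)$ $(\varepsilon/a)$-serves $\theta'$, then multiplying (3) by $t$ shows that $(w,2\kappa/a)$ $\varepsilon$-serves $\theta$.

The cost of scale $a$ is therefore at most
$$
Ca^{-1}\big(1+(a/\varepsilon)^\sigma\big)\log^{3/2}(2/\varepsilon)\le C\varepsilon^{-\nu}\log^{3/2}(2/\varepsilon).
$$
There are at most $C\log(2/\varepsilon)$ scales, which proves the bound on $K(\varepsilon)$. The regret bound follows from Proposition 3.1 with $\varepsilon=n^{-1/(\nu+1)}$. ∎
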